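# Pseudorandomness of Wide Quantized Deep Networks: A Computational Quantization-Depth Trade-Off under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory predicts that a random network with quantized activations forgets its input over a depth scale $\xi$. We identify a regime in which this loss is entirely computational. We study networks with independent Gaussian weights and a uniform $N$-level activation. The hidden width $n$ is a large power of the other size parameters, the weight variance keeps the activations from saturating, and the input carries a small Gaussian perturbation. We assume that Learning With Errors (LWE) is hard. The input dimension, the depth, $\xi$ and $N$ must exceed small powers of $n$, or powers of $\log n$ if LWE is subexponentially hard.

In this regime no efficient observer, *even one who knows every weight*, can distinguish the finite-precision output from that of a linear network with independent noise in place of rounding. With $m$ outputs and $L$ layers, efficient classifiers on top of the network therefore have accuracy at most $\Phi\big(\sqrt{m/(e^{L/\xi}-1)}\big)+o(1)$ on every balanced binary task with normalized inputs. This bound is attained as $m\to\infty$. Yet once $m$ exceeds the input dimension by a logarithmic factor, the outputs determine the input at every depth in the regime.

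## 1 Introduction

Blumenfeld, Gilboa and Soudry [1] showed that quantized activations prevent a critical initialization. The correlation between the hidden states of two inputs converges to a fixed point over a finite depth scale $\xi$, which grows with the number of levels $N$. Following [3], they interpret this convergence as a loss of information about the input, and derive a trade-off between quantization and depth.

The calculation concerns only second moments. It treats rounding as a source of noise, although a quantized network is a deterministic function with known weights. A good classifier might undo the rounding errors and recover the signal far beyond depth $\xi$. So does the trade-off limit every method that uses the output, or only methods that rely on correlations?

We answer this for wide random networks that do not saturate, with enough levels and slightly perturbed inputs. The exact conditions are in section 3.3. Under these conditions:

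- We prove from LWE (Theorem 1) that, given all weights, the output is computationally indistinguishable from that of a linear network with independent noise. The standard Gaussian initialization thus yields a pseudorandom generator and a one-way function (Corollary 4).
- We prove, with no hardness assumption (Theorem 2), that $O(d\log n)$ output neurons determine a $d$-dimensional input to within two quantization steps in root mean square, however large $L/\xi$ is.
- We find, under LWE, the exact accuracy limit of efficient classifiers (Theorem 3). They fail beyond depth $\xi(\log m+O(1))$, where $\xi$ may be as large as a constant times $N^2/\log n$.

The results concern the network at initialization, followed by any efficient trained classifier. We make no claim about training the hidden weights.

## 2 Related work

The mean field approach to signal propagation is due to [2, 3] and was applied to quantized activations in [1]. Modeling rounding errors as independent noise goes back at least to Bennett [5]. Hypotheses of this kind underlie probabilistic error analysis [6] and recent laws relating precision to depth [7]. For our networks the model is statistically false, since all $nL$ errors are functions of a $d$-dimensional input. Theorem 1 shows that its prediction for the output nevertheless passes every efficient test.

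Das et al. [4] proved statistical query lower bounds for learning random deep sign networks with hidden weights, and asked whether such networks are cryptographically hard. With known weights, the algorithmic limits of inverting random layers have been studied through message passing [8]. Benedetti et al. [14] give evidence from overlap gaps that single layers with oscillating activations resist collisions. Bogdanov, Rosen and Vafa [15] use the hardness of finding near-collisions of one compressing Gaussian layer to plant backdoors. Chen et al. [13] derive hardness of learning from lattice problems by designing the weights. We know of no earlier proof from a standard assumption that a deep network with public, independent Gaussian weights hides an input that its output determines.

The closest technical work is on Learning With Rounding [10] and continuous LWE [11, 12], which concern a single linear map followed by modular reduction. Our network has a monotone activation and performs no modular reduction. Its output contains a linear function of the very secret that should make the errors look random. We take the lifting of LWE samples to Gaussian vectors from [12]. Embedding affine functions of an LWE secret in its own samples comes from key-dependent encryption [16]. We also use rejection sampling as in lattice signatures [17], and the splitting of a smooth component from a distribution as in [18].

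## 3 Preliminaries: the mean field approach and LWE

### 3.1 Signal propagation without saturation

We use the constant-spaced activation of [1] with zero biases, and measure all signals in units of its step. Put $\lambda=(N-1)/2$. Then $\phi_N(t)$ is the point of $\{-\lambda,-\lambda+1,\dots,\lambda\}$ nearest to $t$. For $|t|<N/2$ it equals $R(t)$, the nearest point of $\lambda+\mathbb Z$. Ties are rounded up. The network is
$$h_0=x\in\mathbb R^d,\qquad h_l=\phi_N(W_lh_{l-1})\in\mathbb R^n\quad(1\le l\le L),\qquad f(x)=Vh_L\in\mathbb R^m. \tag{1}$$
The entries of $\mathbf W=(W_1,\dots,W_L,V)$ are independent $\mathcal N(0,\sigma_w^2/\text{fan-in})$. We write $n_0=d$ and $n_l=n$ for $l\ge1$, and set
$$\chi=\sigma_w^2=e^{-1/\xi},\qquad Q^*=\frac1{12(1-\chi)},\qquad \theta=e^{L/\xi}-1,\qquad S=\sum_{j=1}^L\chi^j=\frac{\chi^{L+1}\theta}{1-\chi}. \tag{2}$$
In our regime the variance map of [1] is $Q\mapsto\chi Q+1/12$ up to small corrections. To leading order, $Q^*$, $\chi$ and $\xi$ are its fixed point, the slope of the correlation map, and the depth scale.

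The *unclipped network* is (1) with $R$ in place of $\phi_N$. The *noisy network* is $\tilde h_l=W_l\tilde h_{l-1}+e_l$ with $\tilde h_0=x$, where all entries of the $e_l$ are independent and uniform on $[-\frac12,\frac12]$. Its output is
$$\tilde f(x)=Mx+\sum_{l=1}^LB_le_l,\qquad B_l=VW_L\cdots W_{l+1},\qquad M=B_0. \tag{3}$$

### 3.2 Learning With Errors

All parameters are functions of $n\to\infty$. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(n)$. *Negligible*, written negl, means $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. As usual in Gaussian reductions, we describe algorithms over the reals, with $\mathrm{poly}(n)$ bits of precision understood.

Let $\rho_\beta$ be the density of $\mathcal N(0,\beta^2)$ modulo 1. A *secret* is a vector $s\in\{\pm1\}^k$ with $s_1=1$. An *LWE sample* is a point $a\in(\mathbb R/\mathbb Z)^k$ with density $\rho_\beta(\langle a,s\rangle)$.

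**Assumption LWE($k$).** For every fixed $b>0$ and $\beta=n^{-b}$, no efficient test distinguishes $\mathrm{poly}(n)$ LWE samples with a common uniform secret from uniform points with non-negligible advantage.

Known reductions, recalled in Appendix H, give this assumption in two cases. For $k=n^\epsilon$ with any fixed $\epsilon>0$, it follows from standard LWE with polynomial modulus [9]. For $k=\log^Cn$ with $C$ large, it follows from subexponential LWE.

### 3.3 The regime

Throughout, $c_0>0$ is a sufficiently small absolute constant, $k/\log n\to\infty$, and the following hold.

- **(A1) Wide layers.** $K:=\max(d,m,L,N)\le n^{c_0}$.
- **(A2) Enough levels and no saturation.** $k^9\le\xi\le N^2/(80\log n)$.
- **(A3) Enough depth.** $\xi\theta\ge k^9(1+m/d)$.
- **(A4) Perturbed input.** $d\ge k^2$ and $x=\bar x+k^2\zeta$, where $|\bar x|^2\le\xi d$, $\zeta\sim\mathcal N(0,I_d)$, and $\bar x,\zeta,\mathbf W$ are independent.

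The perturbation is small relative to the signal scale, since $k^2=o(\sqrt{Q^*})$. One may take $N=k^5$, which is $O(\log\log n)$ bits under subexponential LWE. Condition (A3) holds if $L\ge k^9(1+m/d)$, and also if $L\ge\xi\log(2+m/d)$. Since $\frac1{2\xi}\le1-\chi\le\frac1\xi$, we have
$$S\ge k^9\chi^{L+1}(1+m/d),\qquad k^9/4\le S\le\min(L,\xi),\qquad \xi/12\le Q^*\le \xi/6. \tag{4}$$

Define $p_{\rm sat}=2n(L+1)e^{-N^2/(20\xi)}$. It is at most $n^{-2}$, and it is negligible if $\xi=o(N^2/\log n)$.

**Lemma 1.** *In both the unclipped and the noisy network, w.o.p. the mean square of the state lies in $[2,2\xi]$ at every layer $0\le l\le L$. Except with probability $p_{\rm sat}+\mathrm{negl}$, all pre-activations and outputs of the unclipped network are smaller than $N/2-1$ in absolute value, so it coincides with (1).*

Proof: See Appendix A.

## 4 A computational theory of signal propagation with quantized activations

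A *readout* is a step function $\psi$ with $\mathrm{poly}(n)$ jumps, given by a table and applied to each output coordinate. Examples are $\phi_N$, the sign, and any fixed-point format with $O(\log n)$ bits.

**Theorem 1.** *Assume (A1)–(A4) and LWE($k$). For every $\bar x$, every readout $\psi$ and every efficient test $\mathcal A$, which may depend on $\bar x$,*
$$\Big|\Pr\big[\mathcal A(\mathbf W,\psi(f(x)))=1\big]-\Pr\big[\mathcal A(\mathbf W,\psi(\tilde f(x)))=1\big]\Big|\le p_{\rm sat}+\mathrm{negl}.$$

Since $\bar x$ may be any sequence in $n$, the bound is uniform in $\bar x$.

### 4.1 Warm-up: a single neuron

We first describe the idea informally, ignoring the LWE noise $\beta$. Let $u=(1,0,\dots,0)^T\in\mathbb R^k$, so that $\langle u,s\rangle=1$.

Suppose a neuron has input $h=Hs$, where we know the matrix $H$ but not $s$. Choose a random $E\in\mathbb R^k$ such that $e=\langle E,s\rangle$ is essentially uniform on $[-\frac12,\frac12]$ for every $s$. Given a sample $a$, draw the Gaussian weight vector $w$ conditionally on
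$$H^Tw+E\equiv a+\lambda u\pmod{\mathbb Z^k}.$$
If $a$ is uniform and the singular values of $H$ are large, then $w$ is Gaussian and $e$ is independent noise. If $\langle a,s\rangle\equiv0$, then $\langle w,h\rangle+e\in\lambda+\mathbb Z$, so $e$ is the true rounding error. Averaged over $e$, the vector $w$ is still Gaussian. In both cases the output is $\langle H^Tw+E,s\rangle$. This is a known linear function of $s$, so the construction can be iterated.

Two difficulties remain. First, the layers contract, so the secret would fade with depth. We prevent this by letting the errors themselves carry fresh dependence on $s$. Second, we must supply the output of the network without knowing $s$. We will make the dependence on $s$ cancel in the last layer, without changing the law of the weights.

### 4.2 General depth

**Splitting an error.** Define a random pair $(\bar e,\delta)$ as follows. With probability $1/k$ it equals $(0,1/k)$. Otherwise $\delta=0$, and $\bar e$ has density $(1-\rho_{1/k}/k)/(1-1/k)$ on $[-\frac12,\frac12]$. This density is nonnegative because $\rho_{1/k}\le k/2$. Let $\nu$ be the law of $e=\bar e+\delta z$, with $z$ an independent standard Gaussian. Then
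$$e\bmod 1\text{ is exactly uniform},\qquad \nu(|e|>\tfrac12)\le e^{-k^2/8},\qquad\mathbb E\delta^2=k^{-3}. \tag{5}$$
In particular, $\nu$ is within negligible total variation distance of the uniform law on $[-\frac12,\frac12]$.

**The lifted network.** Under the *base law* $\mathbb B$ the following are independent:

- the weights $\mathbf W$;
- a pair $(\bar e,\delta)$ for each hidden neuron, collected into vectors $\bar e_l$ and diagonal matrices $D_l$;
- matrices $X\in\mathbb R^{d\times k}$ and $Z_1,\dots,Z_L\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,1/k)$ entries.

Let $\omega$ denote all these variables, and put
$$H_0=\bar xu^T+k^2X,\qquad H_l=W_lH_{l-1}+\bar e_lu^T+D_lZ_l. \tag{6}$$
For each secret $s$, the vectors $H_ls$ follow the linear recursion with input $x^s=\bar x+k^2Xs$ and errors $e_l^s=\bar e_l+D_lZ_ls$. Define also
$$U_0=0,\quad U_l=W_lU_{l-1}+D_lZ_l,\qquad F_0=I_d,\quad F_l=\chi^{-1/2}W_lF_{l-1},$$
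$$Y=VU_L=\sum_lB_lD_lZ_l,\qquad\Gamma=\sum_lB_lD_l^2B_l^T,\qquad\tau=S/k^3.$$
Then $M=\chi^{L/2}VF_L$, and
$$VH_L=\Big(M\bar x+\sum_lB_l\bar e_l\Big)u^T+k^2MX+Y. \tag{7}$$

We write $A\simeq A'$ if $\|A-A'\|\le K^{O(1)}n^{-1/4}$. All implied exponents are absolute and independent of $c_0$, so such differences remain $o(1)$ after multiplication by $K^{O(1)}$. Consider the following events, with the implied constants fixed by Lemma 2:
$$\begin{aligned}
\mathcal E_0&:\quad \Gamma\simeq\tau I,\quad \|VF_L\|^2\le10\chi(1+m/d);\\
\mathcal X&:\quad \|X\|\le K,\quad H_0^TH_0/d\succeq k^2I;\\
\mathcal E_1&:\quad \frac{\chi H_l^TH_l}{n_l}\succeq kI\ \ (0\le l<L),\quad \frac{F_L^TF_L}n\simeq \frac Id,\quad \frac{F_L^TU_L}n\simeq0,\quad\frac{\chi U_L^TU_L}n\simeq\frac\tau kI.
\end{aligned}$$

**Lemma 2.** *Under $\mathbb B$, the events $\mathcal E_0$ and $\mathcal X$ hold w.o.p., and $\mathbb B(\mathcal X\setminus\mathcal E_1)\le e^{-n^{1/3}}$.*

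Proof: See Appendix B.

**Cancelling the secret.** Put $\Theta=(k-1)(k^4MM^T+e^{-2k}I)$. On $\mathcal E_0$, eq. (4) gives $\Theta\preceq\tau I/4$ and $\Gamma\succeq\tau I/2$. For $\Sigma\succ\Theta$, let $\pi_\Sigma$ be the density of an $m\times k$ matrix with independent columns
$$Y_1\sim\mathcal N\big((k-1)k^2MX_1,\ \Sigma-\Theta\big),\qquad Y_j\sim\mathcal N\big(-k^2MX_j,\ e^{-2k}I\big)\quad(j\ge2), \tag{8}$$
where $X_j$ is column $j$ of $X$.

Define a law $\mathbb P$ for $\omega$ as follows. Sample everything except the $Z_l$ as under $\mathbb B$. This decides $\mathcal E_0$. If $\mathcal E_0$ fails, sample the $Z_l$ as under $\mathbb B$ too. Otherwise draw $Y\sim\pi_\Gamma$, and draw the $Z_l$ from their Gaussian law conditioned on $\sum_lB_lD_lZ_l=Y$.

By (7) and (8), under $\mathbb P$ the following holds w.o.p.:
$$\text{all entries in columns }2,\dots,k\text{ of }VH_L\text{ are at most }ke^{-k}\text{ in absolute value.} \tag{9}$$
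The output $VH_Ls$ is then essentially $VH_Lu$, which can be computed without $s$. The next lemma says that the change from $\mathbb B$ to $\mathbb P$ cannot be seen along any single secret.

**Lemma 3.** *Fix a secret $s$. Under $\mathbb P$, the weights, the input $x^s$ and all entries of $e_1^s,\dots,e_L^s$ are independent. The weights have the law in (1), $x^s\sim\mathcal N(\bar x,k^4I)$, and each error has law $\nu$.*

Proof: See Appendix C.

**Turning noise into rounding.** Define
$$T_s(\omega)=\prod_{l=1}^L\prod_{i=1}^n\rho_\beta\big((H_ls)_i-\lambda\big),\qquad d\mathbb P_s=T_s\,d\mathbb P.$$

**Lemma 4.** *$\mathbb P_s$ is a probability law, and $(\mathbf W,x^s)$ has the same law under $\mathbb P_s$ as under $\mathbb P$. Let $h_L$ be the last hidden state of the unclipped network on input $x^s$. Then $\|VH_Ls-Vh_L\|_\infty\le nk\beta$, except with $\mathbb P_s$-probability $n^3\beta+\mathrm{negl}$.*

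Proof: See Appendix D.

**Lemma 5.** *Under LWE($k$), no efficient test of $\omega$ distinguishes $\mathbb P$ from the mixture $\mathbb E_s\mathbb P_s$ with non-negligible advantage.*

Proof: See Appendix E.

**Proof of Theorem 1.** Let $\psi$ have $J$ jumps, and fix $\beta=n^{-b}$. Event (9) can be checked efficiently, so by Lemma 5 it also holds w.o.p. under $\mathbb E_s\mathbb P_s$. On this event, $\|VH_Lu-VH_Ls\|_\infty\le k^2e^{-k}$.

By Lemma 1, in both the noisy and the unclipped network, w.o.p. each output is conditionally Gaussian with variance at least 1, given the last hidden state. So the probability that some output lies within $\eta$ of a jump of $\psi$ is at most $mJ\eta+\mathrm{negl}$.

Now consider the pair $(\mathbf W,\psi(VH_Lu))$. Under $\mathbb P$, Lemma 3 and (5) put it within negligible total variation distance of $(\mathbf W,\psi(\tilde f(x)))$. Under $\mathbb E_s\mathbb P_s$, Lemmas 4 and 1 put it within $p_{\rm sat}+(n^3+Jn^2)\beta+\mathrm{negl}$ of $(\mathbf W,\psi(f(x)))$. By Lemma 5, the advantage of $\mathcal A$ is at most
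$$p_{\rm sat}+(n^3+Jn^2)n^{-b}+\mathrm{negl}.$$
The advantage does not depend on $b$, and $b$ is arbitrary. ∎

## 5 The quantization-depth trade-off

The noisy network loses its input at rate $1/\xi$. The quantized network keeps it.

**Theorem 2.** *Assume (A1)–(A4) and $m\ge C_1d\log n$, for a large absolute constant $C_1$. With probability at least $1-p_{\rm sat}-\mathrm{negl}$, every $x'\in\mathbb R^d$ with $\phi_N(f(x'))=\phi_N(f(x))$ satisfies $|x'-x|\le2\sqrt d$.*

Proof: See Appendix F.

A *balanced task* is a joint law of a uniform label $y\in\{\pm1\}$ and a vector $\bar x$ with $|\bar x|^2\le Q^*d$. This normalizes inputs to at most the fixed-point length. A *classifier* receives $\mathbf W$ and a readout of $f(\bar x+k^2\zeta)$, and guesses $y$. It may depend on the task. Efficient classifiers thus include everything that a polynomial-time learner can build on top of the frozen network from an independent training set. Let $\Phi$ be the Gaussian distribution function.

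**Theorem 3.** *Assume (A1)–(A4) and LWE($k$).*

1. *On every balanced task and for every readout, every efficient classifier has accuracy at most*
$$\Phi\left(\sqrt{\frac m{e^{L/\xi}-1}}\right)+o(1). \tag{10}$$
2. *Let $\bar x=y\mu$ with $|\mu|^2=Q^*d$, and let $m\to\infty$. The linear classifier $\operatorname{sign}\langle M\mu,\phi_N(f(x))\rangle$ attains (10).*
3. *On the same task, if $m\ge C_1d\log n$, a computationally unbounded classifier with readout $\phi_N$ has accuracy $1-o(1)$.*

Proof: See Appendix G.

At depth $L=\xi(\log m+t)$, with $t$ fixed and $m\to\infty$, the optimal efficient accuracy on this task tends to $\Phi(e^{-t/2})$. The maximal useful depth is therefore
$$L_{\max}=\xi\,(\log m+O(1)).$$
At the largest $\xi$ allowed by (A2), this has order $N^2\log m/\log n$. Unbounded classifiers face no such limit at any depth allowed by (A1).

**Corollary 4.** *Assume (A1)–(A4), LWE($k$) and $\xi=o(N^2/\log n)$. Given $\mathbf W$ and $\bar x$, the $m$ bits $(\phi_N(f_j(x))-\lambda)\bmod2$ are computationally indistinguishable from independent uniform bits. If also $m\ge4d\log_2n$, then no efficient algorithm, given $\mathbf W$, $\bar x$ and $\phi_N(f(x))$, finds an input with the same quantized output with non-negligible probability.*

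Proof: See Appendix G.

The output length $m$ may be any fixed power of $d$, provided the width and depth are large enough.

## 6 Discussion

In the regime studied here, a deep quantized network keeps its input but, under LWE, hides it from efficient computation. This gives the depth scale of [1] an operational meaning. Although $\xi$ is computed from second moments, it limits every efficient use of the output, and a linear classifier reaches the limit.

Several restrictions matter to the proof. It needs a growing number of levels, so it says nothing about sign activations. It needs the activation to be a linear function plus a periodic one on the range that is visited. It therefore does not cover the optimal variance of [1], which is slightly above 1 and saturates a small fraction of the neurons. The cancellation of the secret needs $m\ll n$, so an observer of an entire hidden layer is not covered either. We do not know whether these restrictions can be removed. Finally, the results are asymptotic, and we have not optimized the exponents.

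# Appendix

We use five standard facts.

**(F1)** If $\Sigma\succeq kI$ in dimension $p\le n$, then any Gaussian with covariance $\Sigma$ has density $1\pm e^{-k}$ modulo $\mathbb Z^p$. Indeed, Poisson summation bounds the deviation by $\big(\sum_{j\in\mathbb Z}e^{-2\pi^2kj^2}\big)^p-1$.

**(F2)** Let $A$ have $n$ i.i.d. rows and $K^{O(1)}$ columns, with entries of sub-Gaussian norm $K^{O(1)}$. Then $A^TA/n\simeq\mathbb EA^TA/n$, except with probability $e^{-\Omega(\sqrt n)}$. This is Bernstein's inequality applied to each entry [21].

**(F3)** A $p\times q$ standard Gaussian matrix has all its singular values in $[\sqrt p-\sqrt q-t,\sqrt p+\sqrt q+t]$, except with probability $2e^{-t^2/2}$ [21].

**(F4)** Consider two Gaussians in dimension $K^{O(1)}$ with covariances $\succeq I$, whose means and covariances agree up to $\simeq$. Their density ratio is $1+o(1)$ within distance $K^{O(1)}$ of the means. This follows by subtracting the log-densities. In particular, if the covariances have norm $K^{O(1)}$, their total variation distance is $o(1)$.

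**(F5)** Given a basis of a lattice in $\mathbb R^k$ with vectors of length at most $\ell$, one can efficiently sample from any coset with weights proportional to $e^{-\pi|z|^2/r^2}$, provided $r\ge\ell\sqrt{\log(2k+4)/\pi}$ [20, Lemma 2.3]. Applied to $\Sigma^{-1/2}\mathbb Z^k$, this samples $\mathcal N(0,\Sigma)$ conditioned on its value modulo $\mathbb Z^k$ whenever $\Sigma\succeq kI$.

## A Proof of Lemma 1

Let $q_l$ be the mean square of the state at layer $l$. W.o.p. $|x|\le\sqrt{\xi d}+2k^2\sqrt d\le\sqrt{2\xi d}$, and the component of $x$ orthogonal to $\bar x$ has squared length at least $k^4d/2$. Hence $q_0\in[2,2\xi]$.

The periodic function $R(t)-t$ and its square have Fourier series of the form
$$\sum_{j\ge1}\pm\frac{\sin2\pi jt}{\pi j},\qquad \frac1{12}+\sum_{j\ge1}\pm\frac{\cos2\pi jt}{\pi^2j^2}.$$
So for $t\sim\mathcal N(0,v)$ with $v\ge1$,
$$\big|\mathbb ER(t)^2-v-\tfrac1{12}\big|\le(4v+1)\sum_{j\ge1}e^{-2\pi^2j^2v}<10^{-3}.$$
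In the noisy network the corresponding second moment is exactly $v+\frac1{12}$.

If $q_{l-1}\in[2,2\xi]$, then (F2) gives w.o.p.
$$\chi q_{l-1}+\tfrac1{15}\le q_l\le\chi q_{l-1}+\tfrac1{10}.$$
Since $\frac1{2\xi}\le1-\chi\le\frac1{30}$, this keeps $q_l$ in $[2,2\xi]$.

A centered Gaussian of variance at most $2\xi$ has absolute value at least $N/2-1$ with probability at most $2e^{-N^2/(20\xi)}$. A union bound over $nL+m$ neurons finishes the proof. ∎

## B Proof of Lemma 2

**The input.** Let $\Pi$ project orthogonally to $\bar x$. By (F3) and $d\ge k^2$, w.o.p. $\|X\|\le3\sqrt{d/k}$ and $X^T\Pi X\succeq\frac d{4k}I$. Since $H_0^TH_0\succeq k^4X^T\Pi X$, the event $\mathcal X$ holds w.o.p.

**The forward pass.** Fix $X\in\mathcal X$. Put $A_l=[H_l,U_l,F_l]$ and $G_l=A_l^TA_l/n_l$. Given the earlier layers, the rows of $A_l$ are i.i.d. Each entry of $G_l$ has conditional mean equal to the same entry of $G_{l-1}$, multiplied by $\chi$, $\chi^{1/2}$ or $1$, plus a constant of size at most 1.

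The deterministic recursion defined by these means has entries of size $K^{O(1)}$. As long as $G_{l-1}$ is within 1 of it entrywise, (F2) applies to layer $l$. The multipliers are at most 1, so the errors at most add over the $L\le K$ layers. Hence, except with probability $Le^{-\Omega(\sqrt n)}\le e^{-n^{1/3}}$, for all $l\geq1$,
$$\frac{F_l^TF_l}n\simeq\frac Id,\qquad\frac{F_l^TU_l}n\simeq0,\qquad\frac{U_l^TU_l}n\simeq\frac{1-\chi^l}{1-\chi}k^{-4}I,$$
$$\frac{H_l^TH_l}n\simeq\chi^l\frac{H_0^TH_0}d+\frac{1-\chi^l}{1-\chi}\big(\mathbb E[\bar e^2]\,uu^T+k^{-4}I\big).$$
The last right-hand side is $\succeq\big(\chi^lk^2+(1-\chi^l)\xi k^{-4}\big)I\succeq k^2I$. These relations give $\mathcal E_1$.

Given $F_L$, the rows of $VF_L$ are independent Gaussians with covariance $\chi F_L^TF_L/n\preceq2\chi I/d$. By (F3), w.o.p.
$$\|VF_L\|^2\le\frac{2\chi}d(\sqrt m+2\sqrt d)^2\le10\chi(1+m/d).$$

**The backward pass.** Put $B_{L+1}=I_m$. For $1\le l\le L$, given $B_{l+1}$, the columns $B_{l,i}$ of $B_l$ are i.i.d. $\mathcal N(0,\chi B_{l+1}B_{l+1}^T/n)$. The same induction gives $B_lB_l^T\simeq\chi^{L+1-l}I$ w.o.p.

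Let $c_{l,i}\in[0,1]$ be i.i.d. and independent of $\mathbf W$. Apply (F2) to the vectors $\sqrt{nc_{l,i}}\,B_{l,i}$ and sum over $l$. This gives w.o.p.
$$\sum_{l,i}c_{l,i}B_{l,i}B_{l,i}^T\simeq\mathbb E[c]\,S\,I. \tag{11}$$
The choice $c=\delta^2$ gives $\Gamma\simeq\tau I$. ∎

## C Proof of Lemma 3

Condition on $\mathbf W$ and all pairs $(\bar e,\delta)$, whose law is the same as under $\mathbb B$. Stack the $Z_l$ into one matrix $Z$. It suffices to show that $Xs$ and $Zs$ are independent standard Gaussian vectors. This is clear when $\mathcal E_0$ fails.

On $\mathcal E_0$, eq. (8) and $s_1=1$ give
$$Ys=k^2MX(ku-s)+g,\qquad g\sim\mathcal N\big(0,\Gamma-(k-1)k^4MM^T\big),$$
with $g$ independent of $X$. We have
$$\langle ku-s,s\rangle=0,\qquad |ku-s|^2=k(k-1).$$
So $X(ku-s)\sim\mathcal N(0,(k-1)I)$ is independent of $Xs\sim\mathcal N(0,I)$. It follows that $Ys\sim\mathcal N(0,\Gamma)$, independently of $Xs$.

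Let $B=[B_1D_1,\dots,B_LD_L]$, so that $BB^T=\Gamma$, and let $\Pi=B^T\Gamma^{-1}B$. Gaussian conditioning on $BZ=Y$ gives
$$Z=B^T\Gamma^{-1}Y+(I-\Pi)Z',$$
where $Z'$ is an independent matrix with $\mathcal N(0,1/k)$ entries. Therefore $Zs$ is a centered Gaussian with covariance $\Pi+(I-\Pi)=I$, and it is independent of $Xs$. ∎

## D Proof of Lemma 4

The factor $T_s$ depends only on $(\mathbf W,x^s,e_1^s,\dots,e_L^s)$, whose law under $\mathbb P$ is given by Lemma 3. By (5),
$$\int\rho_\beta(t+e-\lambda)\,\nu(de)=1\qquad\text{for every }t.$$
Integrating out the errors from the last layer to the first gives $\mathbb E_{\mathbb P}[T_s\mid\mathbf W,x^s]=1$. This proves the first two claims.

It also identifies the law of the errors under $\mathbb P_s$. Given $\mathbf W$, $x^s$ and the earlier errors, $e^s_{l,i}$ has law $\rho_\beta(t^s+e-\lambda)\nu(de)$, where $t^s=(W_lH_{l-1}s)_i$. Under this law, $t^s+e-\lambda$ has density $\rho_\beta$ modulo 1, and $|e|>\frac12$ has probability $O(\beta^{-1}e^{-k^2/8})$. So w.o.p. every $(H_ls)_i$ is within $\frac12$ of $t^s$ and within $k\beta$ of some $z\in\lambda+\mathbb Z$. Also, w.o.p. all entries of $W_2,\dots,W_L,V$ are at most 1 in absolute value.

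Now run the unclipped network on $x^s$. By Lemma 1, w.o.p. each pre-activation has conditional variance at least 1, and hence density at most 2 modulo 1. So except with probability $8n^2Lk\beta+\mathrm{negl}\le n^3\beta+\mathrm{negl}$, all pre-activations are more than $2nk\beta$ from the jumps of $R$.

On these events we show by induction that $\|H_ls-h_l\|_\infty\le k\beta$. At $l=0$ the difference is zero. If the bound holds at $l-1$, then $t=(W_lh_{l-1})_i$ satisfies $|t-t^s|\le nk\beta$. Hence $|z-t|\le\frac12+2nk\beta$, which forces $z=R(t)$. This proves the bound at $l$. Multiplying by $V$ gives the lemma. ∎

## E Proof of Lemma 5

Under $\mathbb P$ the $Z_l$ depend on all the weights, whereas the reduction must choose the $Z_l$ first. We reverse the order of sampling and correct the result by rejection.

### E.1 The rejection weight

Let $\varphi_\Gamma$ be the density of an $m\times k$ matrix with independent $\mathcal N(0,\Gamma/k)$ columns. It is the $\mathbb B$-density of $Y$ given everything except the $Z_l$. Therefore
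$$\frac{d\mathbb P}{d\mathbb B}=\frac{\pi_\Gamma(Y)}{\varphi_\Gamma(Y)}\qquad\text{on }\mathcal E_0. \tag{12}$$

Let $p$ be the $\mathbb B$-density of $Y=VU_L$ given $VF_L$ and all variables other than $V$. On $\mathcal E_1$ it is a nondegenerate Gaussian density with independent rows. Its mean and row covariance are
$$VF_L(F_L^TF_L)^{-1}F_L^TU_L,\qquad\frac\chi n\Big(U_L^TU_L-U_L^TF_L(F_L^TF_L)^{-1}F_L^TU_L\Big).$$
On $\mathcal E_0\cap\mathcal E_1$ these are $\simeq0$ and $\simeq(\tau/k)I$, respectively. On that event define
$$r(\omega)=\frac{\pi_\Gamma(Y)}{\pi_{\tau I}(Y)}\cdot\frac{p(Y)}{\varphi_\Gamma(Y)},\qquad\mathcal G=\mathcal E_0\cap\mathcal E_1\cap\{r\le2\}.$$
Both $r$ and membership in $\mathcal G$ can be computed efficiently from $\omega$, without any secret.

We claim that $\mathcal G$ holds w.o.p. under $\mathbb P$. The events $\mathcal E_0$ and $\mathcal X$ do not involve the $Z_l$, so they hold w.o.p. by Lemma 2. Given them, (8) implies $\|Y\|\le K^{O(1)}$ w.o.p. On these three events, $\pi_\Gamma(Y)\le e^{mk^2}$ and $\varphi_\Gamma(Y)\ge\exp(-K^{O(1)})$. By (12) and Lemma 2, the $\mathbb P$-probability that they hold while $\mathcal E_1$ fails is at most $\exp(K^{O(1)}-n^{1/3})$, which is negligible.

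On all four events, (F4) shows that both factors of $r$ are $1+o(1)$. In the first factor, columns $2,\dots,k$ cancel. The remaining Gaussians have the same mean, and covariances $\Gamma-\Theta\simeq\tau I-\Theta$, both $\succeq I$. In the second factor, both means are $\simeq0$ and both covariances are $\simeq(\tau/k)I$. This proves the claim.

### E.2 The reduction

The reduction receives $nL$ points $a_{l,i}\in(\mathbb R/\mathbb Z)^k$ and proceeds as follows.

1. Sample $X$, the $Z_l$ and the pairs $(\bar e,\delta)$ as under $\mathbb B$.
2. For $l=1,\dots,L$, abort unless $\chi H_{l-1}^TH_{l-1}/n_{l-1}\succeq kI$. Draw row $i$ of $W_l$ from its Gaussian law, conditioned on row $i$ of $H_l$ being congruent to $a_{l,i}+\lambda u$ modulo $\mathbb Z^k$.
3. Abort unless $\mathcal E_1$ holds. Draw a value for $VF_L$ from its Gaussian law. This fixes $M$ and $\Theta$. Abort unless $\Theta\preceq\tau I/4$.
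4. Draw $Y\sim\pi_{\tau I}$. Draw $V$ from its Gaussian law, conditioned on the chosen value of $VF_L$ and on $VU_L=Y$.
5. Abort unless $\omega\in\mathcal G$. Return $\omega$ with probability $r(\omega)/2$, and otherwise abort.

Step 2 is efficient: for a row $w$, sample $H_{l-1}^Tw$ by (F5), and then sample $w$ by linear Gaussian conditioning. The other steps are linear algebra. The tests in steps 2 and 3 exclude no point of $\mathcal G$.

We compute the law of the returned $\omega$. Suppose a sample has density $q$. Let $\alpha(w)$ be the corresponding row of $H_l$, minus $\lambda u$, modulo $\mathbb Z^k$. Let $g$ be the density of $\alpha(w)$ for an unconditioned Gaussian $w$. Step 2 produces $w$ with density $q(\alpha(w))/g(\alpha(w))$ relative to the Gaussian law, and $g=1\pm e^{-k}$ by (F1).

For uniform samples, $q=1$. For LWE samples with secret $s$, we have $q(\alpha(w))=\rho_\beta((H_ls)_i-\lambda)$. So step 2 contributes a factor $(1\pm\mathrm{negl})T$, where $T=1$ or $T=T_s$, respectively.

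Steps 3 and 4 contribute $\pi_{\tau I}(Y)/p(Y)$, and step 5 contributes $\mathbf 1_{\mathcal G}\,r/2$. By (12), the returned $\omega$ has the following sub-probability density relative to $\mathbb B$:
$$\frac{1\pm\mathrm{negl}}2\,\mathbf 1_{\mathcal G}\,T\,\frac{d\mathbb P}{d\mathbb B}.$$

Let $\mathcal T$ be an efficient test of $\omega$. Run the reduction, and accept if it returns an $\omega$ with $\mathcal T(\omega)=1$. Assumption LWE($k$) gives
$$\big|\mathbb E_s\mathbb P_s(\mathcal G,\ \mathcal T=1)-\mathbb P(\mathcal G,\ \mathcal T=1)\big|=\mathrm{negl}. \tag{13}$$
Take $\mathcal T\equiv1$ first. By section E.1, $\mathbb E_s\mathbb P_s(\mathcal G)=1-\mathrm{negl}$. Each $\mathbb P_s$ has total mass 1 by Lemma 4, so the complement of $\mathcal G$ is negligible under both laws. We may therefore remove $\mathcal G$ from (13) for every efficient $\mathcal T$. ∎

## F Proof of Theorem 2

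**One neuron.** Let $h,h'\in\mathbb R^n$. Suppose $v=\chi|h|^2/n\in[1,2\xi]$, and put $\varrho^2=\chi|h-h'|^2/n$. We claim that a fresh neuron takes different values on $h$ and $h'$ with probability at least $c\min(\varrho,1)$, for an absolute $c\in(0,1)$.

Write its two pre-activations as $t\sim\mathcal N(0,v)$ and $t'=t+at+bG$. Here $G$ is an independent standard Gaussian, $b\ge0$, and $a^2v+b^2=\varrho^2$. Let $\sigma$ be the sign of $a$, with $\sigma=1$ if $a=0$. If $t\in[\sqrt v,4\sqrt v]$ and $\sigma G\ge1$, then
$$\sigma(t'-t)\ge|a|\sqrt v+b\ge\varrho.$$
The values then differ whenever a jump of $\phi_N$ lies within $\min(\varrho,1)$ of $t$ in direction $\sigma$. By (A2), the jumps continue with unit spacing beyond $4\sqrt v+1$. So such $t$ fill a subset of $[\sqrt v,4\sqrt v]$ of length at least $\lfloor3\sqrt v\rfloor\min(\varrho,1)$. The density of $t$ on this interval is $\Omega(1/\sqrt v)$, which proves the claim.

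**One competing pattern.** Condition on $x$ and $W_1$. Fix a possible first-layer state $h_1'\ne h_1$, and propagate it through (1). Put $\varrho_l^2=\chi|h_l-h_l'|^2/n$, so that $\varrho_1\ge(2n)^{-1/2}$. We stop if $h_l$ leaves the range in Lemma 1. That event does not depend on $h_1'$, so it is counted only once.

Distinct levels differ by at least 1. By the claim and a Chernoff bound, with $c_1=c/4$,
$$\varrho_{l+1}^2\ge c_1\min(\varrho_l,1),$$
except with probability $\exp(-cn\min(\varrho_l,1)/8)$. For $\gamma_l=\min(\varrho_l/c_1,1)$, this gives $\gamma_{l+1}\ge\sqrt{\gamma_l}$. So the total failure probability is $Le^{-\Omega(\sqrt n)}$. Otherwise $\gamma_L\ge\frac12$, because $L\ge k$. Applying the claim to the output neurons, all $m$ of them then agree with probability at most $e^{-\Omega(m)}$.

**All patterns.** The first-layer state is determined by $n(N-1)$ half-spaces in $\mathbb R^d$. It therefore takes at most
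$$\sum_{j\le d}\binom{n(N-1)}j\le(nN)^d\le n^{2d} \tag{14}$$
values. The union bound $n^{2d}(Le^{-\Omega(\sqrt n)}+e^{-\Omega(m)})$ is negligible when $C_1$ is large. Hence, with the stated probability, every $x'$ with the same quantized output as $x$ has the same first-layer state.

By Lemma 1, each $(W_1x)_i$ lies in a quantization cell of length 1. So $|W_1(x-x')|\le\sqrt n$. By (F3), w.o.p. the least singular value of $W_1$ is at least $\frac12\sqrt{n/d}$. Therefore $|x-x'|\le2\sqrt d$. ∎

## G Proofs of Theorem 3 and Corollary 4

### G.1 The noisy network is a Gaussian channel

We show that, jointly with $\mathbf W$, the noise $\sum_lB_le_l$ in (3) is within $o(1)$ in total variation of $\sqrt{S/12}\,G$, where $G\sim\mathcal N(0,I_m)$ is independent of $\mathbf W$.

By (5), we may give the errors law $\nu$. Condition on $\mathbf W$ and the $D_l$. The noise is then
$$g+\sum_{(l,i):\,\delta_{l,i}=0}B_{l,i}\,\bar e_{l,i},\qquad g\sim\mathcal N(0,\Gamma), \tag{15}$$
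with independent centered summands. W.o.p. $\Gamma\succeq I$ and $\max_{l,i}|B_{l,i}|\le K^{O(1)}n^{-1/2}$, by the description of $B_{l,i}$ in Appendix B.

For any Borel set $A$, the function $z\mapsto\Pr[g+z\in A]$ has third directional derivatives bounded by an absolute constant. Replace the $\bar e_{l,i}$ one at a time by Gaussians of the same variance. By Taylor's theorem, the probability of $A$ changes in total by
$$O\Big(\sum_{l,i}|B_{l,i}|^3\Big)\le K^{O(1)}n^{-1/2}.$$
The resulting Gaussian has the covariance in (11) with $c=\mathbb E[e^2\mid\delta]$. Since $\mathbb Ec=\frac1{12}+\mathrm{negl}$, this covariance is $\simeq SI/12$ w.o.p. Fact (F4) completes the argument.

Together with Theorem 1, this shows that the accuracy of an efficient classifier changes by $o(1)$ if we replace $f(x)$ by
$$Mx+\sqrt{S/12}\,G. \tag{16}$$

### G.2 Proof of Theorem 3

*Part 1.* Work with (16), and give the classifier $\zeta$ as well. Let $\bar x^+$ and $\bar x^-$ be independent draws from the two classes. The optimal accuracy is $\frac12$ plus half the total variation distance between the two class laws. By convexity of this distance, the accuracy is at most
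$$\mathbb E\,\Phi\left(\frac{|M(\bar x^+-\bar x^-)|}{2\sqrt{S/12}}\right).$$
For fixed $z$ we have $\mathbb E|Mz|^2=m\chi^{L+1}|z|^2/d$. Also $|\bar x^+-\bar x^-|^2\le4Q^*d$, and $t\mapsto\Phi(\sqrt t)$ is concave. By Jensen's inequality and (2), the accuracy is at most
$$\Phi\Big(\sqrt{12m\chi^{L+1}Q^*/S}\Big)=\Phi\big(\sqrt{m/\theta}\big).$$

*Part 2.* The classifier is efficient, so we may again use (16). Given $x$ and the hidden weights, w.o.p. each coordinate of (16) is a centered Gaussian of variance at most $\xi$. So with probability $1-o(1)$ no output saturates, and we may use $R$ in place of $\phi_N$.

Given $\mathbf W$ and $x$, the $m$ rounding errors at the output are independent and bounded. By (F1), their means are at most $e^{-k}$ in absolute value. With $v=M\mu/|M\mu|$, the normalized statistic of the classifier is therefore
$$y|M\mu|+\sqrt{S/12}\,\langle v,G\rangle+k^2\langle M^Tv,\zeta\rangle+O_P(1).$$
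On $\mathcal E_0$ we have $k^4\|M\|^2\le\tau=o(S)$, so the last two terms are $o_P(\sqrt S)$. Since $F_L^TF_L/n\simeq I/d$ and $m\to\infty$, we have $|M\mu|^2=(1+o_P(1))m\chi^{L+1}Q^*$. The accuracy is thus $\Phi(\sqrt{m/\theta})+o(1)$.

*Part 3.* Find any $x'$ with the observed quantized output, and return $\operatorname{sign}\langle\mu,x'\rangle$. By Theorem 2, with probability $1-o(1)$,
$$|x'-y\mu|\le(2+2k^2)\sqrt d<|\mu|,$$
so the answer is correct. ∎

### G.3 Proof of Corollary 4

Here $p_{\rm sat}$ is negligible. Apply Theorem 1 with the readout $\psi(t)=(R(t)-\lambda)\bmod2$ for $|t|\le n$, and $\psi(t)=0$ otherwise. By Lemma 1, w.o.p. $\psi(f(x))$ is the vector of bits in the statement, and $\|\tilde f(x)\|_\infty\le n$.

By (15), up to negligible error, $\tilde f(x)$ has a conditionally independent Gaussian summand with covariance $\Gamma\succeq4kI$. Fact (F1), applied to $\tilde f(x)/2$, shows that $\tilde f(x)$ is negligibly close to uniform modulo $2\mathbb Z^m$, independently of $\mathbf W$. This proves the first claim.

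By (14), for fixed weights the quantized output of (1) takes at most $n^{2d}$ values. The parities of $R(\tilde f(x))-\lambda$ are nearly uniform on $2^m\ge n^{4d}$ values. So w.o.p. $R(\tilde f(x))$ is not the quantized output of any input. On the other hand, w.o.p. $R(f(x))=\phi_N(f(x))$. Running an inverter and checking its answer would therefore distinguish the two networks, with readout $R$ restricted to $[-n,n]$. By Theorem 1, the inverter succeeds with negligible probability. ∎

## H From standard LWE to LWE($k$)

This argument follows [19, 12] and is included for completeness. Standard LWE in dimension $\kappa$ with prime modulus $q$ asserts that $(A_0,A_0z+e)$ is indistinguishable from uniform. Here $A_0\in\mathbb Z_q^{t\times\kappa}$ and $z\in\mathbb Z_q^\kappa$ are uniform, and $e$ has discrete Gaussian entries of width $\Theta(\sqrt\kappa)$ [9].

Take $\kappa=\lfloor\sqrt k\rfloor$, and suppose $\kappa/\log n\to\infty$. We need standard LWE against circuits of size $\mathrm{poly}(n)$, for every $t\le\mathrm{poly}(n)$ and $n\le q\le\mathrm{poly}(n)$. For $k=n^\epsilon$ this is the usual assumption with polynomial modulus. For $k=\log^Cn$ with $C$ large, it follows from the subexponential assumption, in which size, modulus and inverse advantage range up to $2^{\kappa^c}$ for some $c>0$.

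Suppose a test breaks LWE($k$) with $t$ samples and advantage $\eta\ge1/\mathrm{poly}(n)$. Choose a prime $q\ge ntk^2/(\beta\eta)$ of polynomial size. Map a pair $(A,b)\in\mathbb Z_q^{t\times(k-1)}\times\mathbb Z_q^t$ to the rows of
$$\big(-b/q+g,\ (A+J)/q\big)\bmod1,$$
where $g\sim\mathcal N(0,\beta^2I)$ and $J$ has independent entries uniform on $[0,1)$.

Shifting each entry of $b$ by at most $k^2$ changes the resulting law by at most $tk^2/(q\beta)\le\eta/n$. A uniform pair maps to uniform points. A pair $(A,As')$, with $A$ uniform and $s=(1,s')$, maps to within $\eta/n$ of LWE samples. We pass from the second pair to the first in five steps.

1. Replace $A$ by $A_0C+E$, with $C$ uniform and $E$ a matrix of LWE errors. This uses standard LWE once for each column.
2. Replace $b=A_0Cs'+Es'$ by $A_0Cs'+e$. W.o.p. this shifts each entry by at most $k^2$.
3. Replace $Cs'$ by a uniform vector. The leftover hash lemma applies because $\kappa\log_2q=o(k)$.
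4. Replace $b$ by a uniform vector, using standard LWE.
5. Replace $A_0C+E$ by a uniform matrix, using standard LWE.

These steps change the acceptance probability by $O(\eta/n)+\mathrm{negl}<\eta$ in total, which is a contradiction. ∎
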